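# Fractal control sets of singular linear control systems on Heisenberg groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a control set with empty interior can look like for a singular linear control system on a Heisenberg group. On each Heisenberg group of dimension at least seven, and for each $1<d_0<2$, we construct a one-input singular system satisfying the Lie algebra rank condition whose compact control sets include a copy of the suspension of every minimal binary subshift, and take every Hausdorff dimension in $[1,d_0]$. If the dimension of the group and the number of inputs may grow, every real dimension $d\ge1$ occurs.

## 1 Introduction

Linear control systems (LCSs) on Lie groups go back to Markus [15] and to Ayala and Tirao [2]. By Jouan's equivalence theorem [12], these systems and their projections to homogeneous spaces model the transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra. Their recurrent dynamics is described by the control sets, the maximal sets of approximate controllability.

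Control sets with nonempty interior behave much as in Euclidean space. Their existence, uniqueness and boundedness are studied in [1, 6, 7, 9], and controllability on higher-dimensional Heisenberg groups is studied in [10]. Much less is known about the other control sets. Da Silva, Duman and Rojas [8], extending an example in [9], treat one-input singular systems on the three-dimensional Heisenberg group according to the trace and determinant of a matrix $A$. Functions that are monotone along trajectories lead them to continua of control sets with empty interior. Each set on their list either has interior or is a point. In one case the points should be replaced by lines (Remark 3.4), but the geometry remains elementary.

It is natural to ask whether this simplicity comes from the algebraic structure or from the low dimension. Which compact spaces can be control sets of a singular LCS on a Heisenberg group, and must their dimension be an integer?

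We show that the simplicity is lost by dimension seven, already with one input and under the Lie algebra rank condition. A single system, with $\det A=0$ and $\operatorname{tr}A\neq0$, has a compact control set homeomorphic to the suspension of each minimal binary subshift. In particular, it has a continuum of pairwise non-homeomorphic control sets. Given $1<d_0<2$, the system can be chosen so that their Hausdorff dimensions fill $[1,d_0]$ (Theorem 4.4). With more inputs and larger groups we obtain every real dimension $d\geq1$ (Theorem 4.6). To our knowledge, these are the first control sets of non-integer dimension for LCSs satisfying the rank condition. We do not decide whether such sets exist on the five-dimensional Heisenberg group.

The proof reads the central coordinate as a discounted quadratic cost. A trajectory that deviates from an optimal one pays a price which the drift amplifies exponentially, so it cannot return. This turns minimal sets of the optimal flow into control sets. We then arrange for that flow to approximate a relay system whose return map is close to the quadratic family.

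Several ingredients have predecessors. The idea that heavy discounting allows complicated optimal dynamics in convex problems is due to Boldrin and Montrucchio [4]. Chaos in piecewise linear feedback systems was observed by Cook [5]. The closest result in control theory is that of Zelikin, Lokutsievskiy and Hildebrand [18], who found symbolic dynamics and fractal sets in a linear-quadratic problem with controls in a triangle. Their trajectories reach the origin in finite time, with accumulating switchings. Control sets require recurrent trajectories, and ours have a scalar control and isolated switchings.

## 2 Preliminaries

### 2.1 Control sets

We consider control-affine systems with piecewise constant controls taking values in a compact convex neighborhood $\Omega$ of the origin. The set of points reachable from $g$ in nonnegative time is denoted by $\mathcal O^+(g)$. The *Lie algebra rank condition* (LARC) holds if the Lie algebra generated by the vector fields of the system spans every tangent space.

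**2.1 Definition:** A *control set* is a nonempty set $\mathcal C$ that is maximal among those satisfying:

1. each $g\in\mathcal C$ is the initial point of a trajectory that stays in $\mathcal C$ for all $t\ge0$;
2. $\mathcal C\subset\overline{\mathcal O^+(g)}$ for each $g\in\mathcal C$.

### 2.2 Subshifts and horseshoes

A *subshift* is a nonempty closed shift-invariant set $\Xi\subset\{0,1\}^{\mathbb Z}$. It is *minimal* if all its orbits are dense in it, and its *suspension* is the mapping torus of the shift on $\Xi$. Besides standard hyperbolic and ergodic theory [13], we use two facts.

- Every Bernoulli shift with entropy in $(0,\log2)$ is isomorphic to a minimal, uniquely ergodic subshift on two symbols (Krieger [14]).
- The only joining of a weakly mixing system with an irrational rotation is the product measure (Furstenberg [11]).

Put $B=[-3,3]\times[-1,1]$ and $Q_\rho(X,\nu)=(X^2-\rho,0)$.

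**2.2 Proposition:** *For every $d_1\in(0,1)$ there is $\rho\in(2,3)$ with the following property. If a $C^1$ embedding $Q:B\to\mathbb R^2$ is sufficiently $C^1$-close to $Q_\rho$, then there is a topological embedding $\pi:\{0,1\}^{\mathbb Z}\to B$ conjugating the shift to $Q$, and every number in $[0,d_1]$ equals $\dim_H\pi(\Xi)$ for some minimal subshift $\Xi$.*

**Proof:** (1) *The horseshoe.* Let $\rho\in(2,3)$ and $f(X)=X^2-\rho$. Let $\beta\in(2,\rho)$ be the positive fixed point of $f$, and put $I=[-\beta',\beta']$ with $\beta<\beta'<\rho$. Then $f^{-1}(I)$ consists of two disjoint intervals $I_0\subset(-\infty,0)$ and $I_1\subset(0,\infty)$, both interior to $I$. On them, in the metric $|dX|/\sqrt{\rho^2-X^2}$, the map $f$ expands by the factor
$$2\sqrt{\frac{\rho^2-X^2}{2\rho-X^2}}\ \geq\ 2. \tag{1}$$
Hence an embedding $Q$ close to $Q_\rho$ maps both rectangles $I_j\times[-1,1]$ across $I\times[-1,1]$ and satisfies the cone conditions. Its maximal invariant set in these rectangles is a hyperbolic horseshoe, and we let $\pi$ be its coding by itineraries. As $Q\to Q_\rho$, the unstable directions tend uniformly to the horizontal. Moreover, $\pi(\mathbf s)\to(X(\mathbf s),0)$ uniformly, where $X(\mathbf s)\in[-\beta,\beta]$ is the point with $f$-itinerary $s_0s_1\dots$.

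(2) *The dimension formula.* Let $\Xi$ be uniquely ergodic, with entropy $\operatorname{ent}(\Xi)$, and let $\chi_u>0>-\chi_s$ be the Lyapunov exponents of $Q$ on $\pi(\Xi)$. Then
$$\dim_H\pi(\Xi)=\operatorname{ent}(\Xi)\left(\frac1{\chi_u}+\frac1{\chi_s}\right).\tag{2}$$
This is a version of Young's formula [17], and we recall the argument.

Suppose that $\mathbf s,\mathbf s'\in\Xi$ agree on the maximal window of indices $(-j,k)$ around $0$. Let $\mathbf s''$ have the past of $\mathbf s$ and the future of $\mathbf s'$. By transversality of the cones, $|\pi(\mathbf s)-\pi(\mathbf s')|$ is comparable to the length of the unstable arc from $\pi(\mathbf s)$ to $\pi(\mathbf s'')$ plus that of the stable arc from $\pi(\mathbf s')$ to $\pi(\mathbf s'')$. These arcs reach length comparable to $1$ after $k$ forward and $j$ backward iterates, respectively. Birkhoff averages converge uniformly on $\Xi$, so the mean value theorem gives
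$$-\log|\pi(\mathbf s)-\pi(\mathbf s')|=(1+o(1))\min\{k\chi_u,j\chi_s\}$$
uniformly as $\min\{j,k\}\to\infty$.

We may therefore compute the dimension in the ultrametric $\exp(-\min\{k\chi_u,j\chi_s\})$. Its balls of radius $e^{-\ell}$ are cylinders of length $\ell(1/\chi_u+1/\chi_s)+O(1)$. Counting them gives the upper bound in (2), since topological and metric entropy coincide on $\Xi$. The Shannon–McMillan–Breiman theorem and the mass distribution principle give the lower bound.

(3) *A subshift of large dimension.* Before choosing $\rho$, fix a minimal uniquely ergodic subshift $\Xi_1$ whose measure $\mu_1$ is isomorphic to a Bernoulli measure, with $\operatorname{ent}(\Xi_1)>d_1\log2$. By minimality, $\Xi_1$ omits the word $1^k$ for some $k$. Since $\beta-f(X)\le6(\beta-|X|)$ on $[-\beta,\beta]$, it follows that $|X(\mathbf s)|\le\beta-6^{-k}$ for all $\mathbf s\in\Xi_1$.

As $\rho\downarrow2$ we have $\beta\to2$, so the factor (1) tends to $2$ uniformly at these points. For $\rho$ near $2$ and $Q$ near $Q_\rho$, the exponent $\chi_u$ of $\Xi_1$ is thus as close to $\log 2$ as we wish. By (2), $\dim_H\pi(\Xi_1)>d_1$.

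(4) *Intermediate values.* The product of $\Xi_1$ with the rotation of $\mathbb R/\mathbb Z$ by $\sqrt2$ is uniquely ergodic, because each of its invariant measures is a joining. For $t\in[0,1]$, let $\mu_t$ be the image of its invariant measure under
$$(\mathbf s,\theta)\longmapsto\bigl(s_j\,\mathbf 1_{[0,t)}(\theta+j\sqrt2)\bigr)_{j\in\mathbb Z}.$$
Preimages of cylinders have null boundary, so the frequencies of words converge uniformly on the image of this map. Hence the closure of the image is uniquely ergodic, and $\Xi_t=\operatorname{supp}\mu_t$ is minimal and uniquely ergodic.

The construction gives a stationary coupling of $\mu_t$ and $\mu_{t'}$ in which the zeroth symbols differ with probability at most $|t-t'|$. Consequently the entropy and both exponents are continuous in $t$. Since $\Xi_0$ is a point, (2) and the intermediate value theorem finish the proof. $\square$

The next lemma is the usual graph transform, in a form that does not require invertibility.

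**2.3 Lemma:** *Let $U\supset B$ be a bounded open rectangle, $Q$ a smooth embedding of a neighborhood of $\overline U$ into $\mathbb R^2$, and $W$ the closed unit ball of $\mathbb R^k$. Let*
$$\Psi(\eta,w)=\bigl(Q(\eta)+e_1(\eta,w),\ e_2(\eta,w)\bigr),\qquad(\eta,w)\in U\times W.$$
*If $e=(e_1,e_2)$ is sufficiently $C^2$-small, there are a $C^1$ map $\phi:\mathbb R^2\to W$ and a $C^1$ embedding $Q_1:B\to\mathbb R^2$ such that*
$$\Psi(\eta,\phi(\eta))=\bigl(Q_1(\eta),\phi(Q_1(\eta))\bigr)\quad\text{for }\eta\in B.$$
*Moreover, $Q_1\to Q$ in $C^1$ as $e\to0$.*

**Proof:** Multiply $e$ by a fixed cutoff function of $\eta$ that equals $1$ on $B$ and has compact support in $U$. The $C^1$ maps $\phi:\mathbb R^2\to W$ with $|D\phi|\le1$ and $\operatorname{Lip}(D\phi)\le1$ form a complete space $\mathcal G$ in the uniform norm.

For $\phi\in\mathcal G$, put $Q_\phi=Q+e_1(\cdot,\phi(\cdot))$. The map $Q_\phi\circ Q^{-1}$ is a $C^{1,1}$-small perturbation of the identity with compact support in $Q(U)$. Thus $Q_\phi:U\to Q(U)$ is a diffeomorphism whose inverse has $C^{1,1}$ bounds independent of $\phi$. Define $\Gamma\phi=e_2(\cdot,\phi(\cdot))\circ Q_\phi^{-1}$ on $Q(U)$, and $\Gamma\phi=0$ elsewhere. The chain rule gives
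$$\|\Gamma\phi\|_{C^{1,1}}\le C\|e\|_{C^2},\qquad\|\Gamma\phi-\Gamma\phi'\|_\infty\le C\|e\|_{C^1}\|\phi-\phi'\|_\infty.$$
So $\Gamma$ is a contraction of $\mathcal G$. Take its fixed point $\phi$ and set $Q_1=Q_\phi|_B$. $\square$

## 3 Linear control systems and Heisenberg groups

Write $v=(x,p)\in\mathbb R^n\times\mathbb R^n$ and $\omega((x,p),(x',p'))=x\cdot p'-p\cdot x'$. The Heisenberg group $\mathbb H_n$, of dimension $2n+1$, is $\mathbb R^{2n}\times\mathbb R$ with the product
$$(v,z)*(v',z')=\bigl(v+v',\,z+z'+\tfrac12\omega(v,v')\bigr).$$
The map $\mathcal D(v,z)=(Av,\kappa z)$ is a derivation of its Lie algebra exactly when
$$\omega(Av,v')+\omega(v,Av')=\kappa\,\omega(v,v').\tag{3}$$
The LCS with this derivation and with the left-invariant control field determined by $(\zeta,0)$ is
$$(\Sigma)\qquad\dot v=Av+u\zeta,\qquad\dot z=\kappa z-\tfrac12uY(v),\qquad\text{where }Y(v):=\omega(\zeta,v).$$
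Here $u\in\Omega=[u_-,u_+]$ with $u_-<0<u_+$. The system is *singular* if $\det\mathcal D=0$.

If $(A,\zeta)$ satisfies the Kalman condition, then the $\mathcal D$-invariant subalgebra generated by $(\zeta,0)$ projects onto $\mathbb R^{2n}$. It therefore contains the center, and the LARC holds.

### 3.1 Systems with a monotone function

Let $\kappa>0$ and $b,h\in\mathbb R^n$, and let $F$ be an $n\times n$ matrix whose eigenvalues have real parts less than $\kappa/2$. The symmetric matrix
$$P=\int_0^\infty e^{-\kappa t}e^{tF^\top}hh^\top e^{tF}\,dt\qquad\text{satisfies}\qquad(\kappa-F^\top)P-PF=hh^\top.\tag{4}$$
We denote by $\Sigma(F,b,h,\kappa)$ the system $(\Sigma)$ with
$$A=\begin{pmatrix}F&0\\0&\kappa-F^\top\end{pmatrix},\qquad\zeta=(b,Pb).$$
Condition (3) holds, and
$$Y(x,p)=m\cdot x+b\cdot p,\qquad\text{where }m:=-Pb.$$
For $n=1$ and $F=0$, this system belongs to the case $\det A=0$, $\operatorname{tr}A\neq0$ of [8]. Define
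$$S(v,z)=z-\tfrac12\,x\cdot q,\qquad\text{where }q:=Px-p.$$
This is a quadratic storage function of the kind used in linear-quadratic theory [16]. It takes the place of the monotone functions of [8], but we apply it to the quotient of two trajectories.

**3.1 Lemma:** *Let $g=(v,z)$ and $\hat g=(\hat v,\hat z)$ be trajectories of $\Sigma(F,b,h,\kappa)$ with controls $u$ and $\hat u$. Put $\tilde u=u-\hat u$, $(\tilde v,\tilde z)=g*\hat g^{-1}$ and $E=S(\tilde v,\tilde z)$. Then*
$$\dot E=\kappa E+\tfrac12(h\cdot\tilde x)^2-\tilde u\,Y(\hat v).\tag{5}$$

**Proof:** We have $\tilde v=v-\hat v$ and $\tilde z=z-\hat z-\frac12\omega(v,\hat v)$. By (3),
$$\frac d{dt}\omega(v,\hat v)=\kappa\omega(v,\hat v)+uY(\hat v)-\hat uY(v),$$
and hence $\dot{\tilde z}=\kappa\tilde z-\frac12\tilde uY(\tilde v)-\tilde uY(\hat v)$. By (4), $\dot{\tilde q}=(\kappa-F^\top)\tilde q-(h\cdot\tilde x)h$. Since $b\cdot\tilde q=-Y(\tilde v)$, we get
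$$\frac d{dt}(\tilde x\cdot\tilde q)=\kappa\,\tilde x\cdot\tilde q-\tilde uY(\tilde v)-(h\cdot\tilde x)^2.$$
Subtracting half of this from $\dot{\tilde z}$ gives (5). $\square$

The last term of (5) is nonnegative when $\hat u$ follows the sign of $Y(\hat v)$. This motivates the following notion.

**3.2 Definition:** A *relay set* is a compact set $\Lambda\subset\mathbb R^{2n}$ carrying a continuous flow such that:

1. the orbits solve $\dot v=Av+u\zeta$, with $u=u_+$ where $Y>0$ and $u=u_-$ where $Y<0$;
2. $\dot Y=\omega(\zeta,Av)$ does not vanish on $\Lambda\cap\{Y=0\}$.

Note that $\dot Y$ does not depend on $u$. We also need the locally Lipschitz function
$$Z(v)=\frac1\kappa\Bigl(\max_{u\in\Omega}uY(v)-\tfrac12\omega(v,Av)\Bigr).$$

**3.3 Proposition:** *Suppose that $0$ is a simple eigenvalue of $F$ and that the other eigenvalues have real parts in $(0,\kappa/2)$. If $\mathcal M$ is a minimal set of the flow on a relay set of $\Sigma(F,b,h,\kappa)$, then*
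$$\mathcal C_{\mathcal M}=\{(v,Z(v)):v\in\mathcal M\}$$
*is a control set.*

**Proof:** (1) *The two properties of Definition 2.1.* On an arc with constant control, (3) gives
$$\frac d{dt}\omega(v,Av)=\kappa\omega(v,Av)+2u\dot Y-\kappa uY.$$
Along relay orbits we therefore have $\dot Z=\kappa Z-\frac12uY$. So these orbits lift to trajectories in $\mathcal C_{\mathcal M}$. Their controls are piecewise constant, because the zeros of $Y$ are simple. Forward orbits are dense in a compact minimal set, so both properties hold.

(2) *Comparison with a relay trajectory.* To prove maximality, let $g_0\in\mathcal C_{\mathcal M}$, and suppose that $g_1\in\overline{\mathcal O^+(g_0)}$ and $g_0\in\overline{\mathcal O^+(g_1)}$. We must show that $g_1\in\mathcal C_{\mathcal M}$.

Fix $k\in\mathbb N$. Steer $g_1$ so close to $g_0$ that, after then applying the relay control of $g_0$ for time $k$, we end at distance less than $1$ from $\mathcal C_{\mathcal M}$. The same control does this for all points near $g_1$, and some of those points lie in $\mathcal O^+(g_0)$. We obtain a trajectory $g$ and times $T,T'$ with
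$$g(0)=g_0,\qquad|g(T)-g_1|<1/k,\qquad T'\ge T+k,\qquad\operatorname{dist}(g(T'),\mathcal C_{\mathcal M})<1.$$

Let $\hat g$ be the relay trajectory from $g_0$, and use the notation of Lemma 3.1. Constants $C$ below do not depend on $k$. We have $E(0)=0$, $E(T')\le C$ and $-\tilde uY(\hat v)=|\tilde u||Y(\hat v)|$. Hence (5) yields
$$0\le E(T)\le Ce^{-\kappa k},\qquad\int_0^{T'}e^{\kappa(T'-t)}|\tilde u||Y(\hat v)|\,dt\le C.\tag{6}$$

Along relay orbits, $|Y|+|\dot Y|$ is bounded below by a positive constant and $\dot Y$ is uniformly Lipschitz in time. So on any interval $I$ of length at most one, the set $\{|Y(\hat v)|<\varepsilon\}$ has measure at most $C\varepsilon$. It follows that
$$\int_I|\tilde u|\le C\varepsilon+\varepsilon^{-1}\int_I|\tilde u||Y(\hat v)|.$$
Optimizing in $\varepsilon$, using (6) and summing over unit intervals, we get
$$\int_0^t|\tilde u|\le Ce^{-\kappa(T'-t)/2},\qquad0\le t\le T'.\tag{7}$$

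(3) *Conclusion.* Split $\mathbb R^{2n}$ into $\ker A$ and the unstable subspace of $A$. By (7), the component of $\tilde v(T)$ in $\ker A$ is $O(e^{-\kappa k/2})$. The unstable component is
$$\tilde v^+(T)=e^{-(T'-T)A}\tilde v^+(T')-\int_T^{T'}e^{-(t-T)A}\zeta^+\,\tilde u(t)\,dt.$$
As $k\to\infty$, the first term tends to zero, since $\tilde v(T')$ is bounded. The integral over $[T,T+k/2]$ tends to zero by (7). The remaining integral tends to zero because the kernel decays exponentially and $\tilde u$ is bounded.

Thus $\tilde v(T)\to0$, and (6) then gives $\tilde z(T)\to0$. Since $g(T)=(\tilde v(T),\tilde z(T))*\hat g(T)$ and $\hat g(T)$ lies in the compact set $\mathcal C_{\mathcal M}$, we conclude that $g_1\in\mathcal C_{\mathcal M}$. $\square$

**3.4 Remark:** Strict monotonicity alone would not suffice in this proof, because it can be lost on passing to closures of orbits. This affects [8, Theorem 4.1(2)] and [9, Example 4.1]. The system there is equivalent to $\dot x=y$, $\dot y=u$, $\dot w=-y^2$, and its control sets are stated to be points. However, moving at speed $|y|\le\varepsilon$ between two points of the plane $y=0$ changes $x$ by any prescribed amount and changes $w$ by only $O(\varepsilon)$. Conversely, $w$ is constant on a control set, which forces $y=0$ there. The control sets are therefore the lines $\{y=0,\ w=\text{const}\}$.

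## 4 The control sets of $\mathbb H_n$

By Proposition 3.3, it remains to produce a relay set that contains a horseshoe. We construct it in the reversed time $\tau=-t$. In this section, primes on functions of $\tau$ denote derivatives.

### 4.1 A relay system on $\mathbb R^3$

Fix $\gamma_\pm\in\mathbb R$. For large $L\in2\pi\mathbb N$, put
$$a=\frac{\log L}L,\quad\lambda=-a+i,\quad u_\pm=\frac{\pm1}{L+\gamma_\pm},\quad\Delta=u_+-u_-,\quad J=1+i(\Delta-a),\quad M=\frac J\Delta.$$
Thus $e^{\lambda L}=1/L$ and $\operatorname{Re}(\lambda M)=-1$. On $\mathbb R\times\mathbb C$, consider
$$r'=u,\qquad\xi'=\lambda(\xi-Mu),\qquad y=\operatorname{Re}\xi-r,\tag{8}$$
with the rule $u=u_\sigma$ when $y$ has sign $\sigma$. The derivative $y'=\operatorname{Re}(\lambda\xi)$ does not depend on $u$.

At the start of an arc with control $u_\sigma$, we parametrize the plane $y=0$ by $R\in\mathbb C$ through
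$$\xi=Mu_{-\sigma}+\sigma R/L.\tag{9}$$
The function $\psi(\theta)=\theta+\cos\theta$ is an increasing homeomorphism of $\mathbb R$. Define
$$\theta_\sigma(R)=\psi^{-1}(\gamma_\sigma-\operatorname{Re}R),\qquad D_\sigma=\{R:\ \operatorname{Im}R<1,\ \sin\theta_\sigma(R)\ne1\}.$$

**4.1 Lemma:** *Let $R$ range over a compact subset of $D_\sigma$, and let $L$ be large. Along the solution with control $u_\sigma$ starting at (9), the function $\sigma y$ is positive on an interval $(0,T)$ and has simple zeros at $0$ and at $T=L+O(1)$. As $L\to\infty$, the coordinate of the endpoint in the chart (9) for $-\sigma$ converges to $e^{i\theta_\sigma(R)}$ in $C^2$.*

**Proof:** Put $K=J-R/L$. Then $\xi(\tau)=Mu_\sigma-\sigma Ke^{\lambda\tau}$ and
$$\sigma y(\tau)=\operatorname{Re}K-\operatorname{Re}(Ke^{\lambda\tau})-\frac\tau{L+\gamma_\sigma}.$$
We consider three ranges of $\tau$.

(a) As $L\to\infty$,
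$$L\sigma y'(0)=\frac L{L+\gamma_{-\sigma}}+\operatorname{Re}(\lambda R)\longrightarrow1-\operatorname{Im}R>0,$$
and $\sigma y''(\tau)\to\cos\tau>0$ uniformly on $[0,1]$. So the zero at $0$ is simple, and $\sigma y>0$ on $(0,1]$.

(b) The concave function $\operatorname{Re}K-|K|e^{-a\tau}-\tau/(L+\gamma_\sigma)$ is a lower bound for $\sigma y$. Since $|K|-\operatorname{Re}K=O(a^2)$ and $1/L=o(a)$, its value at $\tau=1$ is $a(1+o(1))>0$. Its value at $\tau=L-C$, multiplied by $L$, tends to $\gamma_\sigma-\operatorname{Re}R-1+C$. This is positive for a fixed large $C$. Hence $\sigma y>0$ on $[1,L-C]$.

(c) For bounded $\theta$, we have
$$L\sigma y(L+\theta)=\frac{L(\gamma_\sigma-\theta)}{L+\gamma_\sigma}-\operatorname{Re}R-\operatorname{Re}(Ke^{\lambda\theta})\longrightarrow\gamma_\sigma-\operatorname{Re}R-\psi(\theta),$$
together with all derivatives in $(\theta,R)$. The only zero of the limit is $\theta_\sigma(R)$, and it is simple. So the first positive zero $T$ of $y$ is simple, and $T-L\to\theta_\sigma(R)$ in $C^2$.

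Finally, the coordinate of the endpoint is $LKe^{\lambda T}=Ke^{\lambda(T-L)}$, which has the stated limit. $\square$

**4.2 Proposition:** *Let $\rho\in(2,3)$, and let $U\supset B$ be a bounded open rectangle. One can choose $\gamma_\pm$, local coordinates $(X,\nu)$ on $y=0$, and $L$ arbitrarily large, so that the return map $Q$ of (8), given by a $u_-$ arc followed by a $u_+$ arc, is a smooth embedding near $\overline U$ and is as $C^2$-close to $Q_\rho$ as desired.*

**Proof:** For small $\alpha>0$, put $\varepsilon=2(1-\cos\alpha)$, $\theta_0=\pi/2+\alpha$, and
$$\gamma_-=1+\psi(\theta_0),\qquad\gamma_+=1-\sin\alpha-\varepsilon\rho,\qquad R=e^{i\varepsilon X}+\varepsilon^3\nu.$$
We first compose the two limit maps of Lemma 4.1. The limits below are taken as $\alpha\to0$ and hold in $C^2$ on bounded sets.

Write $\theta_-(R)=\theta_0+\varepsilon V$. Its defining equation is
$$\varepsilon^{-2}\bigl(\psi(\theta_0+\varepsilon V)-\psi(\theta_0)\bigr)=\varepsilon^{-2}(1-\operatorname{Re}R).$$
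The first two derivatives of $\psi$ at $\theta_0$ are $\varepsilon/2$ and $\sin\alpha$, so the left side tends to $V/2$. The right side tends to $X^2/2$. Hence $V\to X^2$. Since $\varepsilon=o(\alpha)$, we have $\sin\theta_-(R)=\cos(\alpha+\varepsilon V)<1$. Thus $R\in D_-$, and $R_1=e^{i\theta_-(R)}$ satisfies $\operatorname{Im}R_1<1$.

Now write $\theta_+(R_1)=\varepsilon X_1$. Since $\operatorname{Re}R_1=-\sin(\alpha+\varepsilon V)$, its defining equation is
$$\frac{\psi(\varepsilon X_1)-1}\varepsilon=\frac{\sin(\alpha+\varepsilon V)-\sin\alpha}\varepsilon-\rho.$$
Therefore $X_1\to X^2-\rho$ and $R_1\in D_+$. The final point $e^{i\varepsilon X_1}$ has coordinates $(X_1,0)$.

Fix $\alpha$ small, and then take $L$ large. By Lemma 4.1, $Q$ is $C^2$-close to $Q_\rho$. Each of its two factors is a Poincaré map between transversal sections. Each is injective, since the initial point is recovered by following the same vector field back to the preceding zero of $y$. Hence $Q$ is an embedding. $\square$

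### 4.2 The case of one input

Fix a system as in Proposition 4.2, and write (8) in real coordinates as
$$x'=-F_0x-ub_0,\qquad y=c\cdot x.$$
The eigenvalues of $F_0$ are $0$ and $a\pm i$. The pair $(F_0,b_0)$ satisfies the Kalman condition, and $c\cdot e\ne0$ for every complex eigenvector $e$ of $F_0$. Moreover,
$$c\cdot b_0=0,\qquad k_0:=c\cdot F_0b_0=-\operatorname{Re}(\lambda^2M)>0,\tag{10}$$
where the inequality holds for large $L$ because $\lambda^2J\to-1$.

**4.3 Proposition:** *For every $n\ge3$ there is a singular system $\Sigma(F,b,h,\kappa)$ on $\mathbb H_n$, with control range $[u_-,u_+]$, such that:*

1. *the LARC and the spectral hypothesis of Proposition 3.3 hold;*
2. *in suitable coordinates $(\eta,w)\in U\times W$ on $Y=0$, the relay equation $v'=-Av-u_{\operatorname{sgn}Y}\,\zeta$ has a return map $\Psi$, made of two arcs along which the zeros of $Y$ are simple, that is as $C^2$-close to $(\eta,w)\mapsto(Q(\eta),0)$ as desired.*

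**Proof:** (1) *The case $n=3$.* Take $F=F_0$, $b=b_0$ and
$$h=h_0:=k_0^{-1/2}(\kappa-2F_0^\top)c,$$
and let $\kappa\to\infty$. Substitute $t=s/\kappa$ in (4). By (10),
$$\kappa^{-1}e^{sF^\top/\kappa}h\to k_0^{-1/2}c,\qquad h\cdot e^{sF/\kappa}b\to k_0^{1/2}(s-2).$$
Dominated convergence gives
$$m=-Pb\longrightarrow-c\int_0^\infty e^{-s}(s-2)\,ds=c.\tag{11}$$

Put $N=\kappa-F^\top$. In reversed time, $x$ obeys the differential equations in (8), and $p'=-Np+um$. At the start of a $u_\sigma$ arc, parametrize $Y=0$ by $(R,w)$ as follows: $\xi$ is given by (9),
$$p=u_{-\sigma}N^{-1}m+\kappa^{-2}w,\qquad|w|\le1,$$
and $r$ is determined by $m\cdot x+b\cdot p=0$. By (11), this is a chart for large $\kappa$, and the initial value of $x$ converges smoothly to the one used in Lemma 4.1. Along the arc,
$$p(\tau)=u_\sigma N^{-1}m+e^{-N\tau}\bigl(\kappa^{-2}w-\sigma\Delta N^{-1}m\bigr).\tag{12}$$
Uniformly on $[0,2L]$, we therefore have $b\cdot p=O(1/\kappa)$ and
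$$b\cdot p'=\sigma\Delta e^{-\kappa\tau}(e^{\tau F}b)\cdot m+O(1/\kappa)=O(|b\cdot m|+1/\kappa).$$
This tends to zero, because $b\cdot m\to b_0\cdot c=0$.

It follows that $Y(\tau)\to y(\tau)$ in $C^1[0,2L]$, uniformly in $(R,w)$. For $\tau\ge1$, the convergence also holds in $C^2$ jointly in $(\tau,R,w)$. Since $Y(0)=0$, the function $Y$ has the sign pattern and the simple zeros described in Lemma 4.1. Its first positive zero $T$ converges in $C^2$ to that of $y$, and so does the new value of $R$. By (12), the new value of $w$ is
$$e^{-NT}(w-\sigma\Delta\kappa^2N^{-1}m),$$
which tends to zero in $C^2$. Composing the two arcs proves the second assertion.

The spectra of $F$ and $\kappa-F^\top$ are disjoint. By the Hautus test, $(A,\zeta)$ satisfies the Kalman condition provided that $(F,b)$ does and that
$$e\cdot Pb\ne0\quad\text{for every eigenvector }e\text{ of }F.\tag{13}$$
For large $\kappa$ this follows from (11). The spectral hypothesis is clear, and $\det A=0$.

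(2) *The case $n>3$.* Fix distinct numbers $\vartheta_4,\dots,\vartheta_n\in(0,1/2)$, and put
$$F=\operatorname{diag}(F_0,\kappa\vartheta_4,\dots,\kappa\vartheta_n),\qquad b=(b_0,\delta,\dots,\delta),\qquad h=(h_0,\delta,\dots,\delta).$$
When $\delta=0$, the $2(n-3)$ new coordinates do not enter $Y$ and are not affected by $u$. In reversed time they decay at the rates $\kappa\vartheta_j$ and $\kappa(1-\vartheta_j)$. After appending them to $w$, the second assertion holds for large $\kappa$. Once $\kappa$ is fixed, it persists for small $\delta$, because the zeros of $Y$ are simple. Condition (13) for the eigenvectors of $F_0$ persists as well.

Now let $\delta\neq0$, so that $(F,b)$ satisfies the Kalman condition. For a new eigenvector $e_j$, equation (4) gives $Pe_j=\delta(s-F^\top)^{-1}h$, where $s=\kappa(1-\vartheta_j)$. Using $c\cdot b_0=0$, we obtain
$$e_j\cdot Pb=\delta\Bigl(k_0^{-1/2}(\kappa-2s)\;c\cdot(s-F_0)^{-1}b_0+O(\delta^2)\Bigr).$$
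Here $\kappa\ne2s$, and $s^2\,c\cdot(s-F_0)^{-1}b_0\to k_0$ as $s\to\infty$. So (13) holds for $\kappa$ large and then $\delta\ne0$ small. $\square$

We can now prove the main result.

**4.4 Theorem:** *Let $n\ge3$ and $1<d_0<2$. There is a one-input singular LCS on $\mathbb H_n$, satisfying the LARC, for which:*

1. *the suspension of every minimal subshift $\Xi\subset\{0,1\}^{\mathbb Z}$ is homeomorphic to a compact control set $\mathcal C_\Xi$;*
2. *every $d\in[1,d_0]$ is the Hausdorff dimension of one of the control sets $\mathcal C_\Xi$.*

*Dimensions refer to any Riemannian metric on $\mathbb H_n$.*

**Proof:** Choose $\rho$ by Proposition 2.2 with $d_1=d_0-1$. Then choose $Q$ by Proposition 4.2, and finally the LCS by Proposition 4.3. With sufficiently good approximations, Lemma 2.3 provides $\phi$ and an embedding $Q_1$ to which Proposition 2.2 applies. Hence $\Psi$ is conjugate to the full shift on
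$$\mathcal K=\{(\pi(\mathbf s),\phi(\pi(\mathbf s))):\mathbf s\in\{0,1\}^{\mathbb Z}\}.$$

Let $\Lambda$ be the union of the relay orbits through $\mathcal K$. It is a continuous image of the special flow over $\Psi|_{\mathcal K}$ whose roof function is the return time. This parametrization is injective. Indeed, where $Y\ne0$ the sign of $Y$ determines the control, and where $Y=0$ the sign of $\dot Y$ determines the controls on both sides. So each point of $\Lambda$ determines its last passage through $\mathcal K$ and the time elapsed since then. By compactness, the parametrization is a homeomorphism. With the original direction of time restored, $\Lambda$ is a relay set.

(1) For a minimal subshift $\Xi$, the orbits through the corresponding subset of $\mathcal K$ form a minimal set $\mathcal M\subset\Lambda$, homeomorphic to the suspension of $\Xi$. By Proposition 3.3, $\mathcal C_\Xi:=\mathcal C_{\mathcal M}$ is a control set. It is the graph of a Lipschitz function over $\mathcal M$, and hence is bi-Lipschitz homeomorphic to $\mathcal M$.

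(2) The set $\mathcal M$ is the union of its $u_-$ arcs and its $u_+$ arcs. Each family starts from a bi-Lipschitz copy of $\pi(\Xi)$ in the hyperplane $Y=0$. By transversality, the map sending an initial point in this hyperplane and a time to the corresponding point of the arc is a local diffeomorphism. Taking the product with an interval increases Hausdorff dimension by one, so
$$\dim_H\mathcal C_\Xi=\dim_H\mathcal M=1+\dim_H\pi(\Xi).$$
Proposition 2.2 concludes the proof. $\square$

**4.5 Remark:** The suspensions of two Sturmian subshifts are homeomorphic exactly when their rotation numbers lie in the same $GL(2,\mathbb Z)$-orbit (a theorem of Fokkink; see [3]). These orbits are countable. Each system in Theorem 4.4 therefore has a continuum of pairwise non-homeomorphic compact control sets.

### 4.3 The case of several inputs

**4.6 Theorem:** *Let $d\geq1$ be real and put $l=\lfloor d\rfloor-1$. There is a singular LCS on $\mathbb H_{3+2l}$, with $2l+1$ inputs ranging in a box and satisfying the LARC, that has a compact control set of Hausdorff dimension $d$.*

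**Proof:** Start with a system on $\mathbb H_3$ from Theorem 4.4 that has a control set $\mathcal C_\Xi$ of dimension $d-l\in[1,2)$. Add $l$ blocks $(x,p)\in\mathbb R^2\times\mathbb R^2$, symplectically orthogonal to each other and to the old variables. Each block is built as in Section 3.1, with the same $\kappa$ and with
$$F=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad h=(1,0).$$
Give each block its own inputs $(u_1,u_2)\in[-1,1]^2$, with control vectors $(e_j,Pe_j)$ for $j=1,2$. The matrix $P$ is positive definite, so each block satisfies the Kalman condition, and the LARC holds. In the coordinates $(x,q)$, a block reads
$$\dot x_1=x_2+u_1,\qquad\dot x_2=u_2,\qquad\dot q=(\kappa-F^\top)q-x_1h,$$
and it contributes $\frac12(u_1q_1+u_2q_2)$ to $\dot z$.

Let $\mathcal I=\{x_1=0,\ |x_2|\le1,\ q=0\}$. We claim that $\mathcal C_\Xi\times\mathcal I^l$, which has dimension $d$, is a control set.

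With $u_1=-x_2$, a block can rest at any point of $\mathcal I$, or move between any two of its points, without affecting $z$. Resting uses a constant control. On a finite time interval, the controls that move it are uniform limits of piecewise constant ones. Together with the minimality of the flow on $\mathcal C_\Xi$, this gives both properties of Definition 2.1.

For maximality, repeat the proof of Proposition 3.3 with $E$ replaced by $E-\frac12\sum x\cdot q$, the sum running over the new blocks. In each block,
$$\frac d{dt}(x\cdot q)=\kappa\,x\cdot q+u_1q_1+u_2q_2-x_1^2.$$
So the modified function satisfies (5) with the additional term $\frac12\sum x_1^2$. Estimates (6) and (7) remain valid, the old components of $\tilde v(T)$ tend to zero, and in each new block
$$\int_0^{T'}e^{\kappa(T'-t)}x_1^2\,dt\le C.$$

Solving the equation for $q$ backward from $T'$ and applying the Cauchy–Schwarz inequality gives $q(T)\to0$. Hence $\tilde z(T)\to0$ as before. On $[T,T+1]$, the function $x_1$ is uniformly Lipschitz and tends to zero in $L^2$, so it tends to zero uniformly. For $0<s\le1$,
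$$|x_1(T+s)-x_1(T)-s\,x_2(T)|\le s+s^2/2.$$
Letting $k\to\infty$ and then $s\to0$, we obtain $\limsup|x_2(T)|\le1$. Therefore the limit point $g_1$ belongs to $\mathcal C_\Xi\times\mathcal I^l$. $\square$
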